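\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Pitman--Koopman--Darmois theorem for the $\lambda$-exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a $\lambda$-exponential family the likelihood equation is a fixed-point equation for a weighted mean of the data, and for $\lambda<0$ iterating this mean increases the likelihood. We prove converses in which the power law and the constant $\lambda$ are conclusions rather than assumptions. Under a nondegeneracy condition, a model with $d\geq2$ parameters is $\lambda$-exponential if and only if its average score is a function of a weighted mean of $d$ statistics. For analytic multivariate models there is a combinatorial criterion: the Neyman--Pearson regions have VC dimension at least $d+1$, with equality exactly for $\lambda$-exponential families. On a convex state space no smoothness is needed. Four or more continuous densities with convex Neyman--Pearson regions and two independent likelihood ratios are $\lambda$-exponential in a linear-fractional statistic, whereas three need not be. In this setting, the families with $\lambda\leq0$ are the only ones for which a weighted-mean iteration is monotone under every penalty.
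\end{abstract}

\section{Introduction}\label{sec:intro}
All densities in this paper are strictly positive functions on a state space $\X$, taken with respect to a fixed measure.

\begin{definition}[$\lambda$-exponential model]
Let $\lambda\in\R$. A family of densities $p(x;\theta)$, $\theta\in\Theta$, is $\lambda$-exponential with statistic $F:\X\to\R^d$ if
\begin{equation}\label{eqn:family}
p(x;\theta)=h(x)\,\bigl(1+\lambda\,\vartheta(\theta)\cdot F(x)\bigr)^{1/\lambda}e^{-\varphi(\theta)}
\end{equation}
for some $h>0$, $\vartheta:\Theta\to\R^d$ and $\varphi:\Theta\to\R$ with $1+\lambda\vartheta\cdot F>0$. For $\lambda=0$ the power is read as $e^{\vartheta\cdot F}$.
\end{definition}

This is the family of Wong and Zhang \cite{WZ22} (see also \cite{W18}) in the case of a common support. The factor $h$ and the map $\vartheta$ allow for a change of reference measure and of parameter. Examples include the Student $t$-distributions and the Dirichlet perturbation. Geometrically, $\lambda$ is a constant curvature.

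Tian, Wong, Yang and Zhang \cite{TWYZ25} found that maximum likelihood estimation in \eqref{eqn:family} is governed by weighted means. Let $\ell$ be the log likelihood of a sample $x_1,\ldots,x_n$. Given positive weights $w$, write
\begin{equation}\label{eqn:mean}
\bar F_\theta:=\frac{\sum_{i=1}^n w(x_i;\theta)F(x_i)}{\sum_{i=1}^n w(x_i;\theta)}.
\end{equation}
With $\vartheta(\theta)=\theta$ and $w=1/(1+\lambda\theta\cdot F)$, their first order calculation amounts to
\begin{equation}\label{eqn:score}
\frac1n\nabla\ell(\theta)=\frac{\bar F_\theta}{1+\lambda\theta\cdot\bar F_\theta}-\nabla\varphi(\theta).
\end{equation}
Their algorithm replaces $\theta$ by the parameter that would be most likely if $\bar F_\theta$ were the only observation. They prove that this increases $\ell$ when $\lambda<0$.

Which other models have these properties? The question bears on the status of \eqref{eqn:family} among the many deformations of the exponential family \cite{N11}. The exponential family itself is singled out by the Pitman--Koopman--Darmois theorem on sufficiency \cite{D35,K36,P36}. The characterizations of \eqref{eqn:family} that we know of begin instead with a deformation. The family maximizes R\'enyi entropy \cite{WZ22}. Among deformed exponential families, it is the one whose Hessian metric is conformal to the Fisher metric \cite{AOM12}. Gayen and Kumar \cite{GK23} obtain a sufficiency theorem for power-law families after replacing the likelihood by a power-law objective. Characterizations through the ordinary likelihood ratio, for one-parameter families \cite{BP63} or for location families \cite{JK21}, lead to exponential families only.

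In this paper we derive \eqref{eqn:family} from properties of the ordinary likelihood. In Section \ref{sec:means} we show that an identity of the type \eqref{eqn:score}, with arbitrary weights and an arbitrary continuous function of $\bar F_\theta$ on the right, forces a nondegenerate model to be $\lambda$-exponential (Theorem \ref{thm:means}). In Section \ref{sec:vc} we consider the {\it Neyman--Pearson regions}
\begin{equation}\label{eqn:NP}
\{x\in\X:p(x;\theta')>t\,p(x;\theta)\},\qquad\theta,\theta'\in\Theta,\quad t>0.
\end{equation}
Theorem \ref{thm:vc} states that, for analytic multivariate models with $d$ parameters, these sets have the least possible Vapnik--Chervonenkis (VC) dimension $d+1$ exactly when the model is $\lambda$-exponential. This criterion mentions neither $F$ nor $\lambda$. It identifies \eqref{eqn:family} as the multiparameter form of the monotone likelihood ratio property \cite{KR56}. In Section \ref{sec:convex} we take $\X$ convex and drop both smoothness and the parameterization (Theorem \ref{thm:four}). This gives a converse to the monotonicity theorem of \cite{TWYZ25}, including the sign of $\lambda$ (Theorem \ref{thm:monotone}). Families whose support moves with the parameter are not considered.

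\section{Characterization via weighted means}\label{sec:means}
A {\it smooth model} is a family $p(x;\theta)$ indexed by a connected open set $\Theta\subset\R^d$, $d\geq2$, which is $C^\infty$ in $\theta$ for each $x$, and whose score $s_\theta=\nabla_\theta\log p(\cdot\,;\theta)$ is such that
\[
V_\theta:=\spn\{1,s_{\theta,1},\ldots,s_{\theta,d}\}
\]
has dimension $d+1$ for every $\theta$. The last condition holds if the score has mean zero and the Fisher information is nonsingular. When we call a smooth model $\lambda$-exponential, the statistic has the same dimension $d$ as the parameter. Fix $\theta_0\in\Theta$ and let $S:=s_{\theta_0}(\X)\subset\R^d$.

\begin{assumption}\label{ass:algebraic}
The set $S$ is irreducible: if a product of two polynomials vanishes on $S$, then so does one of them. Also, $S$ is not contained in a rational normal curve, that is, in the image of $\{(t_0^d:t_0^{d-1}t_1:\cdots:t_1^d)\}$ under a projective transformation of $\CC\mathbb{P}^d$.
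\end{assumption}

This holds, for instance, if $S$ has an interior point or is affinely equivalent to $\mathbb{N}^d$. No topology on $\X$ is required.

Let $\mathcal A$ be the ring of functions $P(s_{\theta_0})/Q(s_{\theta_0})$, where $P,Q$ are complex polynomials and $Q$ has no zero in $S$. By irreducibility it is an integral domain, with a field of fractions $\mathbb K$. For a nonzero finite-dimensional complex subspace $U\subset\mathbb K$ and $T\in\mathbb K$,
\begin{equation}\label{eqn:invariant}
TU\subset U\quad\Longrightarrow\quad T\in\CC,
\end{equation}
because multiplication by $T$ then has an eigenvector. Call $U$ a {\it progression in $T$} if it has a basis $g,gT,\ldots,gT^m$. The next lemma is a linear version of Vosper's theorem, see \cite{BSZ17}. We include a proof.

\begin{lemma}\label{lem:vosper}
Let $E,W,V\subset\mathcal A$ be complex subspaces of dimensions $k+1$, $l+1$ and $k+l+1$, where $k,l\geq1$. If $E\subset V$ and $EW\subset V$, then $V$ is a progression.
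\end{lemma}
\begin{proof}
First, if $T\notin\CC$ and $\dim(U+TU)\leq\dim U+1$, then $U$ is a progression in $T$. This is clear when $\dim U=1$. Otherwise $U'=U\cap T^{-1}U$ has codimension one in $U$ and $U'+TU'=U$, by \eqref{eqn:invariant}. By induction $U'$ is a progression in $T$, and hence so is $U$.

Choose $k-1$ points of $\X$ that impose independent conditions on $E$, and therefore on $V$. Let $f,f'$ be a basis of the functions in $E$ vanishing at these points. Then $fW+f'W$ lies in a subspace of $V$ of dimension $l+2$. So $W$ is a progression in $T=f'/f$, say with first term $g$. The spaces $E_j=E+TE+\cdots+T^jE$ increase strictly by \eqref{eqn:invariant}, and $gE_l\subset V$. Hence each step up to $E_l$ adds exactly one dimension, and $gE_l=V$. In particular $E$ is a progression in $T$, and so is $V$. \qed
\end{proof}

\begin{proposition}[Proportional score spaces]\label{prop:proportional}
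Let a smooth model satisfy Assumption \ref{ass:algebraic}. Suppose that for each $\theta$ there is a function $a_\theta>0$ with $a_\theta V_\theta=V_{\theta_0}$. Then the model is $\lambda$-exponential for some $\lambda\in\R$.
\end{proposition}
\begin{proof}
Write $V=V_{\theta_0}$, fix $x_0\in\X$, and normalize $a_\theta(x_0)=1$. Since $1\in V_\theta$, we have $a_\theta\in V$ and $V_\theta\subset\mathcal A$. Put
\[
f_\theta(x)=\log p(x;\theta)-\log p(x_0;\theta),\qquad \tilde s_\theta=\nabla_\theta f_\theta .
\]
The components of $\tilde s_\theta$ form a basis of the functions in $V_\theta$ that vanish at $x_0$.

If $a\in V$ and $aV_\theta\subset V$, then $a/a_\theta$ is constant by \eqref{eqn:invariant}. Thus $a_{\theta_0}=1$, and the linear system
\[
a(x_0)=1,\qquad a(x)\tilde s_{\theta,i}(x)=b_i(x)\quad(x\in\X,\ 1\leq i\leq d)
\]
has a unique solution $(a,b_1,\ldots,b_d)\in V^{d+1}$, in which $a=a_\theta$. Near any given $\theta$ some finite square subsystem is nonsingular, so the solution is smooth in $\theta$.

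We suppress $\theta$ from the notation. The functions $r_j=\partial_j a/a$ lie in $V_\theta$ and vanish at $x_0$. Hence $r=B\tilde s$ for a smooth matrix function $B(\theta)$. Differentiating $\tilde s_i=b_i/a$ and using $\partial_j\tilde s_i=\partial_i\tilde s_j$ gives
\begin{equation}\label{eqn:quadrics}
\tilde s_ir_j-\tilde s_jr_i=(\partial_jb_i-\partial_ib_j)/a\in V_\theta.
\end{equation}

Suppose that $B$ is not a multiple of the identity at some $\theta$. Let $\mu$ be a complex eigenvalue of $B$, and set
\[
E=\CC+\{\xi\cdot\tilde s:\xi\in\ker(B^\top-\mu)\},\qquad
W=\CC+\{\zeta\cdot(B-\mu)\tilde s:\zeta\in\CC^d\}.
\]
Both dimensions are at least two, and their sum is $d+2$. For $\xi\in\ker(B^\top-\mu)$, contracting \eqref{eqn:quadrics} with $\xi_i\zeta_j$ shows that $(\xi\cdot\tilde s)(\zeta\cdot(B-\mu)\tilde s)\in V_\theta\otimes\CC$. So $EW\subset V_\theta\otimes\CC$. By Lemma \ref{lem:vosper}, the space $V\otimes\CC=a_\theta V_\theta\otimes\CC$ has a basis $v_k=gT^k$. The relations $v_iv_{j+1}=v_{i+1}v_j$ place $S$ on a rational normal curve, which is excluded.

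Therefore $\nabla_\theta\log a_\theta=\lambda(\theta)\nabla_\theta f_\theta$ for a smooth scalar function $\lambda$. Equality of mixed derivatives gives $\tilde s_i\,\partial_j\lambda=\tilde s_j\,\partial_i\lambda$. As $d\geq2$ and the $\tilde s_i$ are linearly independent, $\lambda$ is constant. Integrating,
\[
\log a_\theta=\lambda(f_\theta-f_{\theta_0}).
\]
Take $F=\tilde s_{\theta_0}$ and $h=p(\cdot\,;\theta_0)$. If $\lambda\neq0$, write $a_\theta=1+\lambda\vartheta(\theta)\cdot F$ to obtain \eqref{eqn:family}. If $\lambda=0$, then $V_\theta=V$ for all $\theta$. The derivatives of $f_\theta$, and hence $f_\theta-f_{\theta_0}$, are then linear in $F$. \qed
\end{proof}

\begin{theorem}[Weighted means]\label{thm:means}
Under Assumption \ref{ass:algebraic}, a smooth model is $\lambda$-exponential for some $\lambda\in\R$ if and only if there are a statistic $F:\X\to\R^d$, weights $w(x;\theta)>0$ and continuous maps $G_\theta:\conv F(\X)\to\R^d$ such that
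\begin{equation}\label{eqn:weighted}
\tfrac1n\nabla\ell(\theta)=G_\theta(\bar F_\theta)
\end{equation}
for every $\theta$ and every finite sample.
\end{theorem}
\begin{proof}
Let $U=\spn\{1,F_1,\ldots,F_d\}$. We first show that $G_\theta$ exists if and only if
\begin{equation}\label{eqn:wU}
V_\theta=w(\cdot\,;\theta)\,U.
\end{equation}
If \eqref{eqn:wU} holds, then $(1,s_\theta)=wL(1,F)$ for an invertible matrix $L$. Summing over the sample gives \eqref{eqn:weighted}, where $G_\theta$ is the projective map defined by $L$. This map is a homeomorphism of $\conv F(\X)$ onto $\conv s_\theta(\X)$.

Conversely, assume \eqref{eqn:weighted}. By continuity,
\[
\mu(s_\theta)/\mu(1)=G_\theta\bigl(\mu(wF)/\mu(w)\bigr)
\]
for every finitely supported positive measure $\mu$. Let $\kappa$ be a finitely supported signed measure that annihilates $wU$. Take $\mu$ with full support on a finite set that contains $\supp\kappa$ and on which $s_\theta$ is not constant. Adding a small multiple of $\kappa$ to $\mu$ does not change the right side, so $\kappa(s_\theta)=\kappa(1)\mu(s_\theta)/\mu(1)$. Varying $\mu$ gives $\kappa(1)=0$ and $\kappa(s_\theta)=0$. Hence $V_\theta\subset wU$, with equality by dimension.

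Now \eqref{eqn:wU} gives the hypothesis of Proposition \ref{prop:proportional}, with $a_\theta=w(\cdot\,;\theta_0)/w(\cdot\,;\theta)$. In the other direction, let \eqref{eqn:family} hold. Then $(p(\cdot\,;\theta)/h)^\lambda$, or $\log(p(\cdot\,;\theta)/h)$ if $\lambda=0$, lies in $U$, and so do its derivatives in $\theta$. This gives \eqref{eqn:wU} with $w=1/(1+\lambda\vartheta\cdot F)$. \qed
\end{proof}

\begin{example}[The exceptional curve]\label{eg:curve}
The rational normal curve has to be excluded. On $\X=(0,1)$, fix nonzero constants $c_j$ and let
\[
p(x;\theta)\propto\prod_{j=1}^d(x+\theta_j)^{c_j},\qquad j<\theta_j<j+1.
\]
Then \eqref{eqn:wU} holds with $F=(x,\ldots,x^d)$ and $w=1/\prod_j(x+\theta_j)$. In a $\lambda$-exponential model, $a_\theta$ is proportional to $(p(\cdot\,;\theta)/p(\cdot\,;\theta_0))^\lambda$. Here this requires $\lambda c_j=1$ for all $j$, which is impossible when the $c_j$ are not all equal.
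\end{example}

\section{Characterization via VC dimension}\label{sec:vc}
The VC dimension of a class of sets is the largest size of a finite set from which the class cuts out every subset. In this section we work under the following condition.

\begin{assumption}\label{ass:analytic}
The space $\X$ is a connected real-analytic manifold, each $s_\theta$ is analytic on $\X$, and the differential of $s_{\theta_0}$ has rank at least two at some point.
\end{assumption}

This implies Assumption \ref{ass:algebraic}. It holds for multivariate location--scatter $t$-models and for the Dirichlet perturbation with $d\geq2$.

Let $V$ be a $(d+1)$-dimensional space of analytic functions containing the constants. For a basis $y_0,\ldots,y_d$, put $D(x_0,\ldots,x_d)=\det(y_j(x_k))$. Call $d+2$ points {\it generic} for $V$ if $D\neq0$ on any $d+1$ of them. Such tuples form a dense open set. For each of them there is, up to scale, one relation $\sum_k\kappa_kv(x_k)=0$ valid for all $v\in V$. The signs of the $\kappa_k$ split the points into two classes, the {\it Radon partition}. If $V$ is spanned by $1,F_1,\ldots,F_d$, this is the only partition for which the images of the two classes under $F$ have intersecting convex hulls. We need the following variant of the fundamental theorem of projective geometry.

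\begin{lemma}\label{lem:radon}
Let $V,V'$ be two such spaces, with the same Radon partitions on a dense set of tuples. If $V$ contains two functions whose differentials are independent somewhere, then $V'=wV$ for a function $w>0$.
\end{lemma}
\begin{proof}
The partitions are locally constant, so they agree on every tuple that is generic for both spaces. By Cramer's rule, the symmetric function $DD'$ has the same sign on all $(d+1)$-subsets of such a tuple. Take two $(d+1)$-tuples at which $DD'\neq0$. Perturb them so that $DD'\neq0$ on every $(d+1)$-subset of the $2d+2$ points, and exchange the points one at a time. This shows that $DD'$ never changes sign.

Fix $x_0,\ldots,x_d$ with $DD'\neq0$, and use the bases with $y_j(x_k)=y_j'(x_k)=\delta_{jk}$. Then $DD'\geq0$ everywhere. Replacing only the points with index in a set $J$ by arbitrary points $\tilde x_k$, we get
\begin{equation}\label{eqn:minors}
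\det\bigl(y_j(\tilde x_k)\bigr)_{j,k\in J}\,\det\bigl(y'_j(\tilde x_k)\bigr)_{j,k\in J}\geq0.
\end{equation}

Put $z_j=y_j/y_0$ and $z_j'=y_j'/y_0'$, and fix $i\geq1$. On a dense open set, $y_0y_0'>0$, $\dd z_i\neq0$, and $(z_1,\ldots,z_d)$ has rank at least two. The last property holds because every element of $V$ is a function of the $z_j$. So this set contains a coordinate box whose first two coordinates are $(z_i,z_j)$ for some $j$.

On this box, \eqref{eqn:minors} with $J=\{0,i\}$ says that the increments of $z_i$ and $z_i'$ between two points never have opposite signs. A zero increment of $z_i$ can be perturbed to have either sign, so the increment of $z_i'$ is then zero too. Thus $z_i'=g_i(z_i)$, and likewise $z_j'=g_j(z_j)$, where $g_i,g_j$ are analytic and not constant. The same perturbation argument with $J=\{0,i,j\}$ shows that $(u,v)\mapsto(g_i(u),g_j(v))$ preserves collinearity. The image of a line with direction $(\alpha,\beta)$ therefore has zero curvature:
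\[
\alpha\beta^2g_i'g_j''-\alpha^2\beta\,g_i''g_j'=0\quad\text{for all }\alpha,\beta.
\]
Hence $g_i$ is affine. By analytic continuation $y_0y_i'\in y_0'V$.

As $i$ was arbitrary, $y_0V'=y_0'V$. Both spaces contain $1$, so $w=y_0'/y_0$ and $1/w$ extend analytically to $\X$. Thus $w$ has no zeros, and we may take it to be positive. \qed
\end{proof}

\begin{theorem}[Minimal VC dimension]\label{thm:vc}
Let a smooth model satisfy Assumption \ref{ass:analytic}. The Neyman--Pearson regions \eqref{eqn:NP} have VC dimension at least $d+1$, and the following are equivalent.
\begin{enumerate}
\item[(i)] The model is $\lambda$-exponential for some $\lambda\in\R$.
\item[(ii)] There is a statistic $F:\X\to\R^d$ such that each region \eqref{eqn:NP} has the form $\{c_0+c\cdot F>0\}$.
\item[(iii)] The regions \eqref{eqn:NP} have VC dimension $d+1$.
\item[(iv)] There are an analytic statistic $F:\X\to\R^d$, with $1,F_1,\ldots,F_d$ linearly independent, and continuous maps $M_\theta:\conv s_\theta(\X)\to\R^d$ such that
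\[
M_\theta\bigl(\tfrac1n\nabla\ell(\theta)\bigr)\in\conv\{F(x_1),\ldots,F(x_n)\}
\]
for every $\theta$ and every finite sample.
\end{enumerate}
\end{theorem}

Condition (iv) says that some first order update is always a convex combination of the data, as in \cite{TWYZ25}. Here the weights may depend on the whole sample.

\begin{proof}
For $v=c_0+c\cdot s_\theta\in V_\theta$ we have
\[
v(x)=\lim_{\epsilon\downarrow0}\frac1\epsilon\log\frac{p(x;\theta+\epsilon c)}{e^{-\epsilon c_0}p(x;\theta)}.
\]
So on any finite set where $v$ has no zero, $\{v>0\}$ agrees with a region \eqref{eqn:NP}. There are $d+1$ points at which the functions in $V_\theta$ take arbitrary values. This proves the lower bound.

Condition (i) implies (ii) directly from \eqref{eqn:family}, and (ii) implies (iii) by Radon's theorem. Also (i) implies (iv) with $M_\theta=G_\theta^{-1}$, the projective map from the proof of Theorem \ref{thm:means}. Note that $F=M_\theta\circ s_\theta$ is analytic.

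Assume (iii), and take $d+2$ points generic for $V_\theta$ and $V_{\theta_0}$. The restrictions of $V_\theta$ to these points form the hyperplane $\kappa^\perp\subset\R^{d+2}$, which meets every open orthant except those containing $\pm\kappa$. So the regions \eqref{eqn:NP} cut out every subset, except possibly the two Radon classes of $V_\theta$. The same holds for $V_{\theta_0}$. Since some subset is not cut out, the two Radon partitions coincide.

Assume (iv). By continuity, $M_\theta(\conv s_\theta(A))\subset\conv F(A)$ for every finite $A\subset\X$. So on generic tuples the Radon partition of $V_\theta$ is that of $\spn\{1,F_1,\ldots,F_d\}$, which does not depend on $\theta$.

In both cases Lemma \ref{lem:radon} applies with $V=V_{\theta_0}$ and $V'=V_\theta$. Proposition \ref{prop:proportional} then gives (i). \qed
\end{proof}

The rank condition cannot be dropped. In Example \ref{eg:curve}, a log likelihood ratio is a linear combination of $1$ and of averages of $1/(x+z_j)$ over $z_j\in(j,j+1)$. The determinant of these $d+1$ functions at $d+1$ distinct points is an average of Cauchy determinants of one sign. A nontrivial combination therefore has at most $d$ zeros, and the VC dimension is $d+1$. Nor does the theorem extend to $d=1$, where every family with monotone likelihood ratio satisfies (ii).

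A second observation removes the curvature.

\begin{corollary}
Let a smooth model satisfy Assumption \ref{ass:analytic}, except possibly the rank condition. The Neyman--Pearson regions for two i.i.d.~observations have VC dimension $d+1$ if and only if the model is $0$-exponential.
\end{corollary}
\begin{proof}
The set $S$ is not contained in a line, so $s_{\theta_0}(x)+s_{\theta_0}(x')$ has rank at least two somewhere. Thus Theorem \ref{thm:vc} applies on $\X^2$. Suppose the product model is $\lambda$-exponential with $\lambda\neq0$, and let $g=(p(\cdot\,;\theta)/p(\cdot\,;\theta_0))^\lambda$. By \eqref{eqn:wU}, $g(x)g(x')$ lies in the score space of the product at $\theta_0$, so it has the form $k(x)+k(x')$. This gives $(g(x)-g(x'))^2=0$, so all the densities coincide, a contradiction. Hence $\lambda=0$, and setting $x'=x$ shows that the original model is $0$-exponential. The converse is immediate. \qed
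\end{proof}

\section{Converse of the monotonicity theorem}\label{sec:convex}
We now let the observation itself be a vector $y$, so that a weighted mean of the data is again a possible observation.

\begin{assumption}\label{ass:convex}
The state space is an open convex set $K\subset\R^d$ containing $0$, where $d\geq2$. The family consists of at least four distinct continuous densities, indexed by an arbitrary set $\Theta$. For some three of them, the range of $(p_1/p_0,p_2/p_0)$ has an interior point in $\R^2$.
\end{assumption}

The last condition rules out families with monotone likelihood ratio in a single statistic.

Call $u:K\to\R$ {\it quasi-affine} if it is continuous and all the sets $\{u>t\}$ and $\{u<t\}$ are convex. These sets have convex complements. So each of them, unless it is empty or all of $K$, is the part of $K$ in an open half-space, and $u=t$ on the bounding hyperplane. Consequently, a nonempty level set either is a hyperplane section of $K$ or has an interior point. In the second case we call it a {\it plateau}. There are at most countably many plateaus.

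A {\it chord} $I$ is a nonempty intersection of $K$ with a line. It is {\it admissible} for $u$ if $u$ is either nonconstant on $I$ or constant in a neighbourhood of $I$. The chord through two points is admissible if they have different values, or if both are interior to one plateau. Such pairs form a dense open set. Hence any chord can be perturbed to become admissible for finitely many given functions.

Let $I$ be admissible, and choose affine coordinates $(x,z)\in\R\times\R^{d-1}$ in which $I=K\cap\{z=0\}$. The function $u(\cdot,0)$ is monotone. Let $\rho$ be its signed Stieltjes measure, which has no atoms. For $\xi\in\supp\rho$, the point $(\xi,0)$ lies on the boundary of $\{u>u(\xi,0)\}$ or of $\{u<u(\xi,0)\}$. The bounding hyperplane does not contain $I$, so it has the form
\begin{equation}\label{eqn:hyperplane}
x=\xi+\mathbf b(\xi)\cdot z.
\end{equation}
It contains every chord through $(\xi,0)$ on which $u$ is constant. Since $u$ is constant on any limit of such hyperplanes, $\mathbf b$ is continuous on $\supp\rho$. For a fixed $e\in\R^{d-1}$, call $\beta=\mathbf b\cdot e$ the {\it slope} of $u$, and call $\tau\mapsto(\xi+\tau\beta(\xi),\tau e)$ its {\it level line} at $\xi$.

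The next lemma is a form of the Graf--Sauer theorem on webs of lines \cite{GS24}, a case of the converse of Abel's theorem \cite{PP15}. We prove it here because we cannot assume differentiability, transversality or the absence of plateaus.

\begin{lemma}\label{lem:web}
Let $u_1,u_2,u_3$ be quasi-affine with sum zero, and let $I$ be admissible for each of them. Then
\begin{equation}\label{eqn:moments}
\sum_i\rho_i=0,\qquad\sum_i\beta_i\rho_i=0,\qquad\sum_i\beta_i^2\rho_i=c\,\dd x
\end{equation}
on $I$, where the constant $c$ is a quadratic form in $e$.
\begin{enumerate}
\item[(a)] If $c=0$, then for $\rho_1$-almost every $\xi$ all three functions are constant on the level line of $u_1$ at $\xi$.
\item[(b)] If $c\neq0$, then each $u_i$ is strictly monotone on $I$, and $Q(x,\beta)=\prod_i(\beta-\beta_i(x))$ is a polynomial of total degree three. Outside a finite set the slopes are distinct and analytic. For every ordering $i,j,k$ of the indices,
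\begin{equation}\label{eqn:density}
(\beta_i-\beta_j)(\beta_i-\beta_k)\,\rho_i=c\,\dd x.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $[a,b]\subset I$, and let $J$ be a compact subinterval of $(a,b)$. We claim that for $u=u_i$, $x\in J$ and small $\tau$,
\begin{equation}\label{eqn:layer}
u(x,\tau e)=u(a,0)+\int_a^b\mathbf 1\{\xi+\tau\beta(\xi)<x\}\,\rho(\dd\xi).
\end{equation}
This is clear if $u$ is constant near $I$. Otherwise we may assume that $u(\cdot,0)$ is nondecreasing. The sets $\{u>u(b,0)\}$ and $\{u<u(a,0)\}$ miss $[a,b]$. Their bounding hyperplanes do not contain $I$, so they miss $(a,b)$ as well. Hence $u(a,0)\leq u\leq u(b,0)$ near $J$. For all but countably many $\xi\in\supp\rho$, the indicator in \eqref{eqn:layer} is that of the condition $u(x,\tau e)>u(\xi,0)$. Since $u(\cdot,0)$ maps $\rho$ to Lebesgue measure, \eqref{eqn:layer} follows.

Put $m_k=\sum_i\beta_i^k\rho_i$, so that $m_0=0$. Integrate \eqref{eqn:layer} against a smooth function $\chi$ supported in $J$, sum over $i$, and differentiate $k\geq1$ times at $\tau=0$. This gives $\int\chi^{(k-1)}\dd m_k=0$. Thus $m_1=0$, and for $k\geq2$ the measure $m_k$ has a polynomial density of degree at most $k-2$. In particular \eqref{eqn:moments} holds.

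Extend $\beta_1$ by zero outside $\supp\rho_1$, and for $j=2,3$ put $\beta_j=\beta_1+1$ outside $\supp\rho_j$. The left side of \eqref{eqn:density} equals $m_2-(\beta_j+\beta_k)m_1+\beta_j\beta_km_0$, so \eqref{eqn:density} holds for every value of $c$. If $c=0$, then for $\rho_1$-almost every $\xi$ the level line of $u_1$ is also a level line of $u_2$ or of $u_3$. This proves (a).

If $c\neq0$, each $\rho_i$ has full support by \eqref{eqn:density}. Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of the slopes. The identities
\[
m_{k+3}=\sigma_1m_{k+2}-\sigma_2m_{k+1}+\sigma_3m_k,\qquad k=0,1,2,
\]
show in turn that $\sigma_j$ is a polynomial of degree at most $j$ for $j=1,2,3$. So $Q$ is a cubic. By \eqref{eqn:density} the slopes are distinct almost everywhere, so the discriminant of $Q$ in $\beta$ has finitely many zeros. This proves (b). \qed
\end{proof}

Now let $f_0,\ldots,f_N$ have quasi-affine differences $u_{ij}=f_i-f_j$, and let $I$ be admissible for all of them. Call a triple of indices {\it proper} if its three differences, taken cyclically, have $c\neq0$. A fourth function forces the cubic to split into lines.

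\begin{lemma}\label{lem:split}
Suppose that $\{0,1,2\}$ is proper.
\begin{enumerate}
\item[(a)] If $u_{ij}$ is not constant on $I$, then $\{i,j\}$ lies in a proper triple.
\item[(b)] If $N\geq3$ and no $u_{ij}$ with $i\neq j$ is constant on $I$, then every slope $\beta_{ij}$ is affine on $I$, and $\rho_{ij}=\dd x/(LL')$ for affine functions $L,L'$ without zeros in $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise, by Lemma \ref{lem:web}(a), all differences are constant on $\rho_{ij}$-almost every level line of $u_{ij}$. At such points $\beta_{10}=\beta_{20}$. This holds only on a finite set, whereas $\rho_{ij}$ is nonzero and has no atoms.

(b) Choose an interval $I_0\subset I$ that avoids the exceptional sets of all proper triples. By (a), on $I_0$ all slopes are analytic and $\rho_{ij}=r_{ij}\,\dd x$, where $r_{ij}$ is analytic without zeros.

We claim that two proper triples have the same cubic if they share a pair whose slope $\beta_*$ is not affine on $I_0$. Their cubics $Q,Q'$ are monic in $\beta$, and the total degree of any factor equals its degree in $\beta$. Both are divisible by the minimal polynomial $Q_0$ of $\beta_*$, whose degree is therefore two or three. In the second case $Q=Q'$. In the first, $Q=(\beta-b)Q_0$ and $Q'=(\beta-b')Q_0$ with $b,b'$ affine in $x$. Comparing the two instances of \eqref{eqn:density} gives $c'(\beta_*-b)=c(\beta_*-b')$. Since $\beta_*$ is not affine, $c=c'$ and $b=b'$. This proves the claim.

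Fix $x\in I_0$. By \eqref{eqn:moments} there are points $g_i\in\R^2$ with
\[
g_i-g_j=r_{ij}(x)\,(1,\beta_{ij}(x)).
\]
They are distinct. By \eqref{eqn:density}, a triple is proper exactly when its points are not collinear. Suppose that a proper triple $\{i,j,k\}$ has a slope that is not affine on $I_0$. The sum of its slopes is affine, so we may assume that neither $\beta_{ij}$ nor $\beta_{ik}$ is affine. A fourth point $g_m$ is off one of the lines $g_ig_j$ and $g_ig_k$, say the first. By the claim, the triangles $g_ig_jg_k$ and $g_ig_jg_m$ have the same three side directions. As $g_m\neq g_k$, we get $g_m=g_i+g_j-g_k$. This point is also off the line $g_ig_k$, so the same argument gives $g_m=g_i+g_k-g_j$. Then $g_j=g_k$, a contradiction.

So the cubic of each proper triple has three distinct affine roots. They agree with its slopes on the largest interval around $I_0$ in which no two roots cross. This interval is all of $I$: at an endpoint inside $I$, \eqref{eqn:density} would give one of the measures infinite mass. Now (a) and \eqref{eqn:density} complete the proof. \qed
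\end{proof}

\begin{theorem}[Four densities]\label{thm:four}
Under Assumption \ref{ass:convex}, all Neyman--Pearson regions are convex if and only if the family is $\lambda$-exponential for some $\lambda\in\R$ with statistic
\begin{equation}\label{eqn:statistic}
F(y)=\frac{y}{1+b\cdot y},\qquad\text{where }1+b\cdot y>0\text{ on }K,\text{ and }b=0\text{ if }\lambda\neq0.
\end{equation}
\end{theorem}
\begin{proof}
For such a family the regions are intersections of $K$ with half-spaces. Conversely, suppose that they are convex. Then the log densities $f_k$ have nonconstant quasi-affine differences. Put $u=f_1-f_0$ and $v=f_2-f_0$. In the first three steps we work in an arbitrary finite subfamily that has at least four members and includes $f_0,f_1,f_2$. Chords are taken to be admissible for all its differences.

{\it Step 1: on each chord where $u$ is not constant, $\{0,1,2\}$ is proper for some $e$.}
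Let $Z$ be the set of $t\in u(K)$ such that $v$ is constant on $\{u=t\}$. If $c(e)=0$ for all $e$, apply Lemma \ref{lem:web}(a) to a countable dense set of directions $e$. It shows that almost every $t\in u(I)$ lies in $Z$. If $c(e)\neq0$ for some $e$, then $Z\cap u(I)$ is finite by Lemma \ref{lem:web}(b).

The range of $(u,v)$ contains a rectangle, so $Z$ misses some subinterval of $u(K)$. Every compact interval in the interior of $u(K)$ is covered by $u(I)$ for some chord. When this interval is large enough, the first alternative is impossible. Hence $Z$ is countable, and the first alternative never occurs.

{\it Step 2: no difference has a plateau.}
Suppose that a difference $g$ has one. Take a chord through an interior point of the plateau and a point where $g$ has another value. If $g=u$, Step 1 and Lemma \ref{lem:web}(b) make $g$ strictly monotone on this chord, a contradiction. So $u$ has no plateau and is nonconstant on every admissible chord. For general $g$, Step 1 and Lemma \ref{lem:split}(a) now give the same contradiction.

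{\it Step 3: the form of each difference.}
By Steps 1 and 2, Lemma \ref{lem:split}(b) applies on each admissible chord, for a nonempty open set of directions $e$. So for each difference $g$ the vector slope is affine, say $\mathbf b(\xi)=\mathbf b_0+\xi\mathbf b_1$. A point $(x,z)$ of the open set $g^{-1}(g(I))$ lies on exactly one of the hyperplanes \eqref{eqn:hyperplane}. Hence
\[
g(x,z)=g(\xi,0),\qquad\xi=\frac{x-\mathbf b_0\cdot z}{1+\mathbf b_1\cdot z}.
\]
A primitive of $1/(LL')$ is linear-fractional if $L$ and $L'$ are proportional. Otherwise it is a multiple of $\log|L/L'|$, up to a constant.

Since $g$ has no plateau, $g(K)$ is open, and the sets $g^{-1}(g(I))$ cover $K$. So $g$ is analytic on $K$. By analytic continuation,
\begin{equation}\label{eqn:forms}
\dd g=\dd(A/B)\qquad\text{or}\qquad\dd g=\gamma\Bigl(\frac{\dd A}{A}-\frac{\dd B}{B}\Bigr),
\end{equation}
where $\gamma\neq0$ and $A,B$ are affine functions that are not proportional. The poles of these rational forms lie outside $K$.

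{\it Step 4: a common form.}
We now consider the whole family, and regard the forms \eqref{eqn:forms} on projective space. The first has a double pole along $\{B=0\}$. The second has simple poles along two hyperplanes, with residues $\pm\gamma$. If one difference of a triple has a double pole, a second must cancel it, and then all three have the first form with the same $B$. So if the first form occurs at all, say for $f_i-f_j$, then $f_k-f_i=A_k/B$ for every $k$. This is the case $\lambda=0$.

Otherwise, let $R_k$ be the vector of residues of $\dd(f_k-f_0)$, in the real vector space with one basis vector $[H]$ for each hyperplane $H$. For $i\neq j$ the vector $R_i-R_j$ has exactly two nonzero coordinates, and their sum is zero. The vectors $R_1$ and $R_2$ are not proportional, because the range of $(u,v)$ has an interior point. Their supports must therefore share exactly one hyperplane, with equal coefficients. Thus $R_i=\gamma([H_i]-[H_0])$ for $i=0,1,2$, with distinct $H_0,H_1,H_2$.

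For any other $k$, the coordinates of $r=[H_0]+R_k/\gamma$ sum to one, and $r-[H_i]$ has exactly two nonzero coordinates for $i=0,1,2$. If $r$ had two nonzero coordinates, some $H_i$ would lie outside its support, and $r-[H_i]$ would have three. If $r$ had three or more, it would equal $[H_0]+[H_1]+[H_2]$, whose coordinates sum to three. Hence $r=[H_k]$ for a hyperplane $H_k$. It follows that $f_k-f_0=\gamma\log(A_k/A_0)+\text{const}$ for all $k$, where the $A_k$ are affine and positive on $K$. Normalizing $A_k(0)=1$ gives \eqref{eqn:family} with $\lambda=1/\gamma$ and $F(y)=y$. \qed
\end{proof}

\begin{example}[Three densities]
Let $K$ be a small disc about $0\in\R^2$. The roots $t_1(y)<t_2(y)<t_3(y)$ of $t^3+(y_1-1)t+y_2=0$ sum to zero. Their level sets are lines and their gradients do not vanish, so they are quasi-affine. The densities proportional to $1$, $e^{t_1}$ and $e^{-t_2}$ therefore have convex Neyman--Pearson regions, and the range of $(t_1,t_2)$ is open. The level lines of $t_1$ are neither concurrent nor parallel, so the conclusion of Theorem \ref{thm:four} fails. Thus the number four is sharp.
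\end{example}

Theorem \ref{thm:four} can also be read as a statement about the transport cost $-\log p(y;\theta)$. Up to functions of one variable, the only nondegenerate continuous costs whose Laguerre cells are always convex are the logarithmic cost of the $\lambda$-duality and the bilinear cost in a projective chart. Loeper's condition \cite{L09}, which asks for convexity in coordinates that vary with $\theta$, admits many more.

We return to the iteration of \cite{TWYZ25}. For any family on $K$ and any positive weights, let $\bar y_\theta$ be the weighted mean \eqref{eqn:mean} of a sample $y_1,\ldots,y_n$. Given a penalty $J:\Theta\to\R\cup\{\infty\}$, which may encode a prior or a constraint, consider the update
\begin{equation}\label{eqn:update}
\theta^+\in\operatorname*{arg\,max}_{\theta'\in\Theta}\ \{\log p(\bar y_\theta;\theta')-J(\theta')\}.
\end{equation}
For a $\lambda$-exponential family with the weights of Section \ref{sec:intro} and $J=0$, this is their algorithm.

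\begin{theorem}[Converse of monotonicity]\label{thm:monotone}
Under Assumption \ref{ass:convex}, the following are equivalent.
\begin{enumerate}
\item[(i)] There are weights $w(y;\theta)>0$ such that, for every sample and every penalty, the update \eqref{eqn:update} never decreases $\frac1n\ell-J$.
\item[(ii)] The family is $\lambda$-exponential with statistic \eqref{eqn:statistic} and $\lambda\leq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The weights satisfy (i) if and only if, for all samples and all $\theta,\theta'$,
\begin{equation}\label{eqn:minorize}
\frac1n\sum_{i=1}^n\log\frac{p(y_i;\theta')}{p(y_i;\theta)}\geq\log\frac{p(\bar y_\theta;\theta')}{p(\bar y_\theta;\theta)}.
\end{equation}
Sufficiency is clear. If \eqref{eqn:minorize} fails, let $J$ be infinite outside $\{\theta,\theta'\}$, with $J(\theta')-J(\theta)$ strictly between the two sides. The update then moves to $\theta'$ and decreases $\frac1n\ell-J$.

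Assume (ii). Let $A_\theta(y)=1+\lambda\vartheta(\theta)\cdot y$ if $\lambda<0$, and $A_\theta(y)=1+b\cdot y$ if $\lambda=0$. With $w=1/A_\theta$, every affine function $A$ satisfies
\[
\frac{A(\bar y_\theta)}{A_\theta(\bar y_\theta)}=\frac1n\sum_{i=1}^n\frac{A(y_i)}{A_\theta(y_i)}.
\]
For $\lambda=0$ this gives equality in \eqref{eqn:minorize}. For $\lambda<0$, \eqref{eqn:minorize} follows by taking $A=A_{\theta'}$ and comparing arithmetic and geometric means, as in \cite{TWYZ25}.

Assume (i). Consider samples that consist of two points with varying multiplicities. Their weighted means are dense in the segment between the points. By \eqref{eqn:minorize} and continuity, each likelihood ratio is bounded on the segment by the larger of its endpoint values. So all sublevel sets of all ratios are convex. These are the Neyman--Pearson regions, and Theorem \ref{thm:four} applies.

It remains to exclude $\lambda>0$. In that case put $r_k=(p_k/p_0)^\lambda$ for $k=1,2$. By Assumption \ref{ass:convex} there are points $y,y'$ with $r_1(y)<r_1(y')$ and $r_2(y)>r_2(y')$. Let $\bar y$ be the weighted mean of the sample $(y,y')$ at the parameter of $p_0$. The $r_k$ are linear-fractional with a common denominator, so for some $\tau\in(0,1)$,
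\[
r_k(\bar y)=(1-\tau)r_k(y)+\tau r_k(y'),\qquad k=1,2.
\]
Take $k=1$ if $\tau\geq\frac12$, and $k=2$ otherwise. Then
\[
r_k(\bar y)\geq\tfrac12\bigl(r_k(y)+r_k(y')\bigr)>\sqrt{r_k(y)r_k(y')},
\]
which contradicts \eqref{eqn:minorize} because $\lambda>0$. \qed
\end{proof}

The penalties in (i) are needed. For the multivariate $t$ location model with known scatter, the usual reweighted mean is an EM step, so it is monotone when $J=0$. Yet the Neyman--Pearson regions of this model include complements of balls.

\end{document}
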